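# Integer Decomposition and 4-Critical Graphs in the Class of t-perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that it is coNP-hard to decide whether the stable set polytope of a given $t$-perfect graph has the integer decomposition property. We also show that there are infinitely many 4-vertex-critical $t$-perfect graphs, where the literature records two. For $n\equiv1 \pmod 8$ there are $2^{\Omega(n^2)}$ of them on $n$ vertices. Both results come from an operation whose fractional effect is that of adding a few paths, but whose integral effect is stronger. Applied at a vertex whose removal leaves a bipartite graph, the operation yields a new class of $t$-perfect graphs. On this class we compute the weighted chromatic number by a combinatorial polynomial time algorithm.

## 1 Introduction

The *stable set polytope* $\mathrm{STAB}(G)$ of a graph $G=(V,E)$ is the convex hull of the characteristic vectors of its stable sets. It is contained in the polytope $P_{\rm odd}(G)$ given by

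$$
(1.1)\qquad
\begin{array}{rl}
v\in V: & 0\le x_v\le 1,\\
uv\in E: & x_u+x_v\le 1,\\
C \text{ an odd cycle}: & \sum_{v\in C}x_v\le (|C|-1)/2 .
\end{array}
$$

The graph is *$t$-perfect* if the two polytopes coincide [8]. Eisenbrand, Funke, Garg and Könemann [9] turned this integrality into a combinatorial algorithm that finds one maximum stable set. We ask how far the integrality extends to coverings of the vertices by several stable sets.

Let $w\in\mathbb R_+^V$. A *fractional $k$-coloring* of $(G,w)$ consists of a finite set $\Omega$ of colors, positive masses $\mu_\omega$ with $\mu(\Omega)=k$, and a stable set $S_\omega$ for each color. We require that

$$M_v=\{\omega\in\Omega: v\in S_\omega\}$$

has mass $w_v$ for each vertex $v$. If all masses are 1, we speak of a *$k$-coloring*. The least $k$ for which these exist are denoted by $\chi^*(G,w)$ and $\chi(G,w)$ respectively. Subsets of stable sets are stable, so it is always enough to achieve $\mu(M_v)\ge w_v$.

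A fractional $k$-coloring exists exactly when $w\in k\cdot\mathrm{STAB}(G)$. We say that $G$ has the *integer decomposition property* if, for every positive integer $k$, every integral $w\in k\cdot\mathrm{STAB}(G)$ has a $k$-coloring. Equivalently, $\chi(G,w)=\lceil\chi^*(G,w)\rceil$ for all integral $w\geq 0$, see [1].

The vector $\frac13\mathbf 1$ satisfies (1.1), so a $t$-perfect graph with this property is 3-colorable. Shepherd asked whether all $t$-perfect graphs have the property [13, Problem 8.14]. Laurent and Seymour found a counterexample [17, p. 1207], the complement of the line graph of the triangular prism. It is *4-critical*: its chromatic number is 4, and deleting any vertex makes it 3-colorable. Benchetrit [3] found a second 4-critical $t$-perfect graph. The two graphs have nine and ten vertices, and Chudnovsky, Cook, Davies, Oum and Tan [7] record them as the only ones in the literature. One could therefore hope that the exceptions to Shepherd's question are few, or at least easy to detect.

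**1.1 Main results.** We show that neither is the case.

For every $n=8h+1$ with $h\ge1$ we construct a 4-critical $t$-perfect graph with $n$ vertices and maximum degree at most 6. Without the degree bound we obtain $2^{(1/128-o(1))n^2}$ nonisomorphic examples. Every bipartite graph is an induced subgraph of some 4-critical $t$-perfect graph (Theorem 3.1).

We then prove that it is coNP-hard to decide whether a $t$-perfect graph has the integer decomposition property (Theorem 5.1). The graphs of the reduction are always $t$-perfect and always 3-colorable. Unless NP = coNP, the $t$-perfect graphs for which Shepherd's question has a positive answer thus have no good characterization.

The tool for both results is a six-vertex attachment which we call a *clamp*. In fractional colorings a clamp behaves like eight paths, and this gives a short proof of $t$-perfection (Theorem 2.1). In integral colorings it imposes exactly one further condition, which is a parity condition. Suppose that all clamps are rooted at a vertex whose removal makes the original graph bipartite. Then we can compute $\chi(G,w)$ by shortest path computations, and $\chi(G,w)\le\lceil\chi^*(G,w)\rceil+1$ (Theorem 4.1).

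**1.2 Related work.** The integer decomposition property holds for series parallel graphs [14] and for claw-free $t$-perfect graphs [2]; see also the unpublished result of Gerards reported in [17, p. 1207]. The two known 4-critical examples are the only ones among $P_6$-free graphs [3]. The chromatic number of $t$-perfect graphs is bounded [7], and Novaković and Weltge [15] lowered the bound to 130. Hardness results are known for recognizing Hilbert bases [16] and for recognizing integrality of $\{0,\frac12\}$-closures [6]. These do not concern colorings of $t$-perfect graphs.

The clamp is the Laurent–Seymour graph with one triangle removed. The way we chain clamps in Section 3 is in the spirit of the construction of Hajós [12]. Encoding satisfiability by edges between parallel routes is familiar from hardness proofs for induced paths [4].

We use two classical theorems. *Series parallel* graphs, those without a $K_4$ minor, are $t$-perfect [5]. *Almost bipartite* graphs, those with a vertex whose removal leaves a bipartite graph, are $t$-perfect [10].

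## 2 An operation that yields t-perfect graphs

Let $H$ be a graph, let $pq$ be an edge of $H$ and let $r$ be a third vertex. To attach a *clamp* with *root* $r$ to $pq$, we add six vertices $a_i,b_i$ with $i\in\{r,p,q\}$. We join every $a_i$ to every $b_j$, including $j=i$, and we join $a_i$ and $b_i$ to $i$. The vertices $r,p,q$ are the *terminals* of the clamp.

In this section $G$ arises from $H$ by attaching any number of clamps, with all terminals in $H$. If $H$ is a triangle and there is one clamp, then $G$ is the Laurent–Seymour graph.

**2.1 Extending a coloring to a clamp.** Let $w$ be a weight vector on $G$. Fix one clamp and a fractional $k$-coloring of $(H,w)$. For terminals $i,j$ write

$$\alpha_i=w_{a_i},\qquad \beta_i=w_{b_i},\qquad m_{ij}=\mu(M_i\cap M_j).$$

If the coloring extends to the clamp, then the following hold for every ordering $i,j,l$ of the terminals:

$$
\begin{array}{lrcl}
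(2.1)& w_i+\alpha_i+\beta_i&\le& k,\\
(2.2)& \alpha_i+\beta_j&\le& k-m_{ij},\\
(2.3)& w_i+\beta_i+\alpha_l+\beta_j+w_j&\le& 2k+m_{ij},\\
(2.4)& w_i+\alpha_i+\beta_l+\alpha_j+w_j&\le& 2k+m_{ij}.
\end{array}
$$

Inequality (2.1) comes from the triangle $i\,a_ib_i$. For (2.2), a stable set contains at most one inner vertex of the path $i\,a_ib_j\,j$, and none if it contains both ends. For (2.3), a stable set contains at most two vertices of the path $i\,b_ia_lb_j\,j$ unless it contains both ends, and never more than three. Inequality (2.4) is symmetric.

LEMMA 2.1. *If (2.1)–(2.4) hold, then the fractional $k$-coloring extends to the clamp, possibly after splitting colors.*

*Proof.* We split each color $\omega$ into parts of mass $z_\omega\mu_\omega$ and $(1-z_\omega)\mu_\omega$. The first part receives all $a_i$ with $i\notin S_\omega$, and the second all $b_i$ with $i\notin S_\omega$.

Let $g_\omega\in\{0,1\}^3$ be the characteristic vector of the terminals outside $S_\omega$. It is nonzero because $pq$ is an edge. The split covers the clamp if and only if $\zeta=\sum_\omega z_\omega\mu_\omega g_\omega$ satisfies $\alpha_i\le\zeta_i\le k-w_i-\beta_i$ for each $i$. Put

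$$c_i=k-w_i-\beta_i,\qquad \gamma_i=c_i-\alpha_i .$$

By (2.1) we have $\gamma\ge0$. We have to show that $c$ lies in the polytope

$$Z=\Big\{\sum_\omega z_\omega\mu_\omega g_\omega+y\ :\ 0\le z\le \mathbf 1,\ 0\le y\le\gamma\Big\}.$$

Write $s^+=\max(s,0)$. Then $c\in Z$ if and only if

$$f(d)=\max_{\xi\in Z}d^T\xi-d^Tc=\sum_\omega\mu_\omega(d^Tg_\omega)^++\sum_i\gamma_id_i^+-d^Tc$$

is nonnegative for all $d\in\mathbb R^3$.

The planes orthogonal to the seven nonzero 0/1 vectors divide $\mathbb R^3$ into pointed cones, and $f$ is linear on each cone. So it suffices to test vectors that lie on two of these planes. Up to positive scaling these are $\pm e_i$, $e_i-e_j$ and $\pm(e_l-e_i-e_j)$. Using $M_r\cap M_p\cap M_q=\emptyset$, we compute

$$
\begin{aligned}
f(e_i)&=k-w_i-\alpha_i,\\
f(-e_i)&=k-w_i-\beta_i,\\
f(e_i-e_j)&=k-m_{ij}-\alpha_i-\beta_j,\\
f(e_l-e_i-e_j)&=2k+m_{ij}-w_i-w_j-\beta_i-\beta_j-\alpha_l,\\
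f(e_i+e_j-e_l)&=2k+m_{ij}-w_i-w_j-\alpha_i-\alpha_j-\beta_l .
\end{aligned}
$$

The first two values are nonnegative by (2.1). The other three are the slacks of (2.2), (2.3) and (2.4). ∎

Now let $w$ and $k$ be integral. We call the clamp *locked* if

$$w_r+w_p+w_q=k,\qquad w_i+\alpha_i+\beta_i=k\ \text{ for all three terminals } i,$$

and $\alpha_r+\alpha_p+\alpha_q$ is odd. This is a property of $w$ and $k$ alone.

LEMMA 2.2. *A $k$-coloring of $(H,w)$ that satisfies (2.1)–(2.4) extends to the clamp without splitting colors, unless the clamp is locked and $m_{rp}=m_{rq}=0$. In that exceptional case it does not extend. Moreover, $M_r,M_p,M_q$ then partition $\Omega$ into nonempty sets, and (2.2)–(2.4) are strict.*

*Proof.* Form a list of the vectors $g_\omega$ together with $\gamma_i$ copies of $e_i$ for each terminal $i$. An extension exists exactly when $c$ is the sum of a sublist. By the previous proof, $c=\sum_g\lambda_gg$ for some $0\le\lambda\le\mathbf 1$. Choose $\lambda$ to be a vertex of the polytope of all such representations. If $\lambda$ is integral, the coloring extends, so suppose that it is not.

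The vectors with fractional coefficient are linearly independent, and their contribution to $c$ is integral. A nonsingular 0/1 matrix of order at most 3 has determinant $\pm1$, unless its columns are

$$(0,1,1),\quad(1,0,1),\quad(1,1,0).$$

So the vectors with fractional coefficient are these three. Any two of their coefficients have an integral sum. Hence all three equal $\frac12$, and their contribution is $\mathbf 1=(1,1,1)$.

Suppose that the list contains a vector $g$ which is a unit vector or equals $\mathbf 1$. Both $\mathbf 1-g$ and $\mathbf 1+g$ are sums of subsets of the three displayed vectors. We can therefore change $\lambda_g$ from 0 to 1, or from 1 to 0, and round the three halves so that the total is still $c$. The coloring extends in this case as well.

Otherwise every vector of the list has exactly two ones. Then $\gamma=0$, and $M_r,M_p,M_q$ partition $\Omega$. They are nonempty because all three displayed vectors occur. The number $\sum_i\alpha_i=\sum_ic_i=2\sum_g\lambda_g$ is odd. So we are in the exceptional case. Three linearly independent vectors have coefficient $\frac12$, so $c$ is an interior point of $Z$. Thus $f(d)>0$ for all $d\ne0$, and (2.2)–(2.4) are strict.

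Conversely, in the exceptional case every vector of the list has two ones, while $c$ has an odd coordinate sum. No sublist then adds up to $c$. ∎

**2.2 Unfolding the clamps.** The inequalities that involve $m_{rp}$ or $m_{rq}$ come from eight paths. For each ordering $u,v$ of $p,q$, they are

$$r\,a_rb_u\,u,\qquad r\,b_ra_u\,u,\qquad r\,b_ra_vb_u\,u,\qquad r\,a_rb_va_u\,u .$$

The *unfolded graph* $H^*$ is obtained from $H$ by adding, for every clamp, a copy of each of these paths. A copy has the same ends as the original and has its own new inner vertices. Sending copies to originals defines an edge-preserving map from $H^*$ to $G$. For a vector $w$ on $G$, let $w^*$ give each vertex of $H^*$ the weight of its image.

LEMMA 2.3. *Let $w\in k\cdot P_{\rm odd}(G)$. Then $w^*\in k\cdot P_{\rm odd}(H^*)$. Moreover, the restriction to $H$ of any fractional $k$-coloring of $(H^*,w^*)$ satisfies (2.1)–(2.4) for every clamp.*

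*Proof.* The bounds and the edge inequalities carry over directly. Give each edge $uv$ the length $k-w_u-w_v\ge0$. The odd cycle inequalities say that every odd cycle has length at least $k$. An odd cycle of $H^*$ maps to a closed walk of $G$ with the same length and an odd number of edges. This walk contains an odd cycle, and the first claim follows.

For $\{i,j\}=\{r,p\}$ or $\{r,q\}$, we obtain (2.2)–(2.4) by applying the argument before Lemma 2.1 to the paths of $H^*$. For $\{i,j\}=\{p,q\}$ we have $m_{ij}=0$. Then (2.2) is an edge inequality of $G$, while (2.3) and (2.4) are the inequalities of the 5-cycles $p\,b_pa_rb_q\,q$ and $p\,a_pb_ra_q\,q$. Finally, (2.1) is the inequality of a triangle of $G$. ∎

THEOREM 2.1. *If the unfolded graph $H^*$ is $t$-perfect, then $G$ is $t$-perfect.*

*Proof.* Let $x\in P_{\rm odd}(G)$. By Lemma 2.3, $(H^*,x^*)$ has a fractional 1-coloring, and its restriction to $H$ satisfies (2.1)–(2.4) for every clamp. Splitting colors does not change the numbers $m_{ij}$, and there are no edges between different clamps. We can thus apply Lemma 2.1 to one clamp after the other. This shows that $x\in\mathrm{STAB}(G)$. ∎

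We call $G$ a *clamped graph* if all clamps have the same root $r$ and $H-r$ is bipartite. In this case $H^*-r$ consists of $H-r$ and pendant paths, so $H^*$ is almost bipartite. With [10] we obtain the following.

PROPOSITION 2.1. *Every clamped graph is $t$-perfect.*

## 3 Constructing 4-critical t-perfect graphs

For ordinary 3-colorings, the effect of a clamp can be seen directly.

LEMMA 3.1. *A coloring of the terminals with colors from $\{1,2,3\}$ extends to the clamp if and only if it uses at most two colors. If one terminal or one vertex of the clamp is deleted, then every coloring of the remaining terminals extends.*

*Proof.* In a 3-coloring of $K_{3,3}$, one side is monochromatic. The color of this side appears on no terminal. Conversely, if some color appears on no terminal, give it to all $a_i$. Each $b_i$ then sees at most two colors and can be colored. This argument also covers the deletion of a terminal.

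It remains to consider terminals of three different colors, with one vertex, say $a_i$, deleted. Give the color of $i$ to the two other vertices $a_j$. Again each $b_j$ sees at most two colors. ∎

Let $h\ge1$ and start with the odd cycle

$$u_0\,p_1\,u_1\,p_2\,u_2\cdots p_h\,u_h\,u_0 .$$

We attach a clamp to each edge $p_iu_i$, in one of two ways. Both give graphs with $8h+1$ vertices.

* In the graph $A_h$, the clamp on $p_iu_i$ has root $u_{i-1}$.
* In the graph $B_h(D)$, every clamp has root $u_0$. In addition we insert a set $D$ of edges, which is an arbitrary subset of $\{p_ju_l:1\le j<l\le h\}$.

The graph $B_h(D)$ is a clamped graph. The unfolded graph of $A_h$ arises from the cycle $u_0u_1\cdots u_hu_0$ by duplicating and subdividing edges, so it is series parallel. Both graphs are therefore $t$-perfect by Theorem 2.1.

THEOREM 3.1. *For every $n=8h+1$ with $h\ge1$ there is a 4-critical $t$-perfect graph with $n$ vertices and maximum degree at most 6. The number of nonisomorphic 4-critical $t$-perfect graphs with $n=8h+1$ vertices is at least $2^{(1/128-o(1))n^2}$. Every bipartite graph is an induced subgraph of a 4-critical $t$-perfect graph.*

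*Proof.* We first show that $A_h$ and $B_h(D)$ are 4-critical.

Suppose that there is a 3-coloring, and let $u_0$ have color 1. Assume that $u_0,\dots,u_{i-1}$ all have color 1. Then the root of the $i$-th clamp has color 1 and $p_i$ does not. Since $p_i$ and $u_i$ are adjacent, Lemma 3.1 forces $u_i$ to have color 1. By induction $u_h$ has color 1, although it is adjacent to $u_0$.

Now delete a vertex $v$. Choose $i$ such that $v$ is a vertex or a terminal of the $i$-th clamp. Color the cycle by

$$
u_j\mapsto\begin{cases}1&j<i,\\2&j\ge i,\end{cases}
\qquad\qquad
p_j\mapsto\begin{cases}3&j\le i,\\1&j>i.\end{cases}
$$

This coloring is proper on the cycle. It is also proper on an edge $p_ju_l$ of $D$: if $p_j$ has color 1, then $l>j>i$ and $u_l$ has color 2. The terminals of the $j$-th clamp avoid color 2 for $j<i$, and they avoid color 3 for $j>i$. By Lemma 3.1 the coloring extends to these clamps, and after the deletion of $v$ it extends to the $i$-th clamp too.

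The maximum degree of $A_h$ is at most 6. There are $2^{h(h-1)/2}$ choices for $D$, and at most $n!$ of them give graphs in the same isomorphism class. This proves the bound on the number of graphs. Finally, for $h=2s$ we can choose $D$ so that any given bipartite graph with $s$ vertices on each side is induced on $\{p_1,\dots,p_s\}\cup\{u_{s+1},\dots,u_{2s}\}$. ∎

## 4 Computing the weighted chromatic number of a clamped graph

We first describe the colorings of an almost bipartite graph. Let $H-r$ be bipartite, and let $w$ and $k$ be integral with $w_r\le k$. In a fractional $k$-coloring of $(H,w)$, the numbers $t_u=\mu(M_r\cap M_u)$ satisfy

$$
(4.1)\qquad
\begin{array}{rl}
u\ne r: & \max(0,\,w_u+w_r-k)\le t_u\le\min(w_u,w_r),\\
ur\in E(H): & t_u=0,\\
uv\in E(H-r): & w_u+w_v+w_r-k\le t_u+t_v\le w_r .
\end{array}
$$

If we negate the variables on one side of $H-r$, then (4.1) becomes a system of bounds and difference constraints with integral data. If it has a real solution, then it has an integral one, and the Bellman–Ford algorithm finds it.

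LEMMA 4.1. *Every integral solution of (4.1) arises from a $k$-coloring of $(H,w)$. In particular, almost bipartite graphs have the integer decomposition property.*

*Proof.* Give $r$ a block of $w_r$ colors. A vertex $u$ on the left side of $H-r$ receives the first $t_u$ colors of this block, and a vertex $u$ on the right side receives the last $t_u$. Distribute the other $k-w_r$ colors in the same way, with $w_u-t_u$ in place of $t_u$. By (4.1) this is possible, and adjacent vertices receive disjoint sets. ∎

The second statement is not new, but we need the explicit form of the first. Applied to the unfolded graph, the lemma gives the following.

LEMMA 4.2. *Let $G$ be a clamped graph, let $k$ be a positive integer and let $w\in k\cdot\mathrm{STAB}(G)$ be integral. Then $(H,w)$ has a $k$-coloring that satisfies (2.1)–(2.4) for every clamp.*

*Proof.* The graph $H^*$ is almost bipartite, hence $t$-perfect. So $w^*\in k\cdot\mathrm{STAB}(H^*)$ by Lemma 2.3, and $(H^*,w^*)$ has a $k$-coloring by Lemma 4.1. Restrict it to $H$ and use Lemma 2.3 again. ∎

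In the algorithmic statements below, a clamped graph is given by $H$, the root and the list of edges that carry clamps.

THEOREM 4.1. *Let $G=(V,E)$ be a clamped graph and let $w\ge0$ be integral. One can decide whether $(G,w)$ has a $k$-coloring with $O(|V|\cdot(|V|+|E|))$ arithmetic operations and comparisons, and thus compute $\chi(G,w)$ in polynomial time. Moreover, $\chi(G,w)\le\lceil\chi^*(G,w)\rceil+1$.*

*Proof.* We reject if $w_r>k$. For a clamp on the edge $pq$ we have $m_{rp}=t_p$, $m_{rq}=t_q$ and $m_{pq}=0$. So each of (2.1)–(2.4) is either a condition on $w$ and $k$, which we check, or a bound on a single variable, which we add to (4.1). For each locked clamp we also add

$$(4.2)\qquad t_p+t_q\ge1 .$$

By Lemmas 2.2 and 4.1, $(G,w)$ has a $k$-coloring if and only if the enlarged system has an integral solution. The vertices $p$ and $q$ lie on opposite sides of $H-r$, so (4.2) is again a difference constraint. One run of the Bellman–Ford algorithm decides the question, and binary search on $k$ gives $\chi(G,w)$.

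For $k=\lceil\chi^*(G,w)\rceil+1$, the inequalities (2.1) are strict and no clamp is locked. The coloring of Lemma 4.2 then extends to all clamps by Lemma 2.2. ∎

## 5 Testing the integer decomposition property

Theorem 4.1 deals with one weight vector at a time. We now show that it is hard to decide whether *some* weight vector needs the additional color.

We reduce from satisfiability of formulas in conjunctive normal form in which each literal occurs at most twice. This problem is NP-complete. Indeed, satisfiability is NP-complete when each variable occurs at most three times [18], and variables that occur with only one sign can be eliminated. Let $\varphi$ be such a formula, with at least one clause and no empty clause.

The graph $H$ has two *tracks*.

* The first track has *joints* $p_0,\dots,p_s$ and *layers* $X_1,\dots,X_s$. Each vertex of $X_i$ is adjacent to $p_{i-1}$ and $p_i$. There is a layer $\{x_\ell,x_{\bar\ell}\}$ for each pair of complementary literals. There is also a layer for each clause, with one vertex $x_o$ for each occurrence $o$ of a literal in that clause.
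* The second track has joints $q_0,\dots,q_{s'}$ and layers $Y_1,\dots,Y_{s'}$. Each vertex of $Y_j$ is adjacent to $q_{j-1}$ and $q_j$. There is a layer $\{y_o,y'_o\}$ for each occurrence $o$. Two occurrences of the same literal are given consecutive layers.

For each occurrence $o$ of a literal $\ell$ we add the edges $x_oy'_o$ and $y_ox_{\bar\ell}$. We join every $p_i$ to every $q_j$. Finally we add a vertex $r$ that is adjacent to $p_0$ and $q_0$.

The graph $H-r$ is bipartite. One side consists of the joints $p_i$ and the layers $Y_j$, and the other of the joints $q_j$ and the layers $X_i$. The construction has the following property.

> (5.1) If two layer vertices of the same track have a common neighbor, then their layers are equal or consecutive.

Let $G_\varphi$ be obtained from $H$ by attaching a single clamp with root $r$ to the edge $pq$, where $p=p_s$ and $q=q_{s'}$. This is a clamped graph and hence $t$-perfect. It is also 3-colorable: give $r$ and $p$ one color, use the two other colors on the rest of $H$, and apply Lemma 3.1.

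LEMMA 5.1. *The formula $\varphi$ is satisfiable if and only if some stable set of $H$ meets all layers of both tracks.*

*Proof.* Given a satisfying assignment, choose $x_\ell$ for each true literal $\ell$, and choose $x_o$ for one true occurrence in each clause. Choose $y_o$ for each true occurrence and $y'_o$ for each false one. The chosen vertices form a stable set.

Conversely, take a stable set with exactly one vertex in each layer, and let $\ell$ be true if $x_\ell$ is chosen. Let $x_o$ be the chosen vertex of a clause, where $o$ is an occurrence of $\ell$. Then $y'_o$ is not chosen, so $y_o$ is chosen, so $x_{\bar\ell}$ is not chosen. Hence $\ell$ is true. ∎

We call a path with an even number of edges *$S$-alternating* if its second, fourth, sixth, ... vertices belong to $S$. Such paths may change tracks. The edges between the joints ensure that two of them together still force $S$ to meet every layer.

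LEMMA 5.2. *Let $S$ be a stable set of $H$. If $H-r$ contains an $S$-alternating path from $p_0$ to $p$ and an $S$-alternating path from $q_0$ to $q$, then $S$ meets all layers.*

*Proof.* The set $S$ cannot contain joints of both tracks. The argument is symmetric in the tracks, so assume that $S$ contains no $p_i$.

The second, fourth, ... vertices of the path from $q_0$ to $q$ belong to $S$ and lie on the side opposite to $q_0$. They are therefore layer vertices of the second track. The first of them is in $Y_1$ and the last is in $Y_{s'}$. By (5.1) they skip no layer, so $S$ meets every $Y_j$.

Each $q_j$ is adjacent to a whole layer of the second track. Thus $S$ contains no $q_j$. The same argument now applies to the path from $p_0$ to $p$ and shows that $S$ meets every $X_i$. ∎

LEMMA 5.3. *If $\varphi$ is satisfiable, then there is a vector $w\in3\cdot\mathrm{STAB}(G_\varphi)$ with entries in $\{0,1,2\}$ that has no 3-coloring.*

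*Proof.* By Lemma 5.1 there is a stable set $X\cup Y$, where $X$ consists of one vertex from each $X_i$ and $Y$ of one vertex from each $Y_j$. Give these vertices weight 2, the other layer vertices weight 0, and all remaining vertices weight 1. The stable sets

$$\{r\}\cup X\cup Y,\qquad \{p_0,\dots,p_s\}\cup Y,\qquad\{q_0,\dots,q_{s'}\}\cup X$$

form a 3-coloring of $(H,w)$. Each of them misses two terminals. Extend each set once by the two corresponding vertices $a_i$, and once by the two corresponding vertices $b_i$. With mass $\frac12$ each, the six resulting sets form a fractional 3-coloring of $(G_\varphi,w)$.

In an integral 3-coloring, a vertex of weight 2 leaves only one color for its neighbors. So all $p_i$ have the same color, and so do all $q_j$. Since $r\,p_0\,q_0$ is a triangle, the terminals $r,p,q$ have three different colors. This contradicts Lemma 3.1. ∎

LEMMA 5.4. *If $\varphi$ is not satisfiable, then $G_\varphi$ has the integer decomposition property.*

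*Proof.* Let $k$ be a positive integer and let $w\in k\cdot\mathrm{STAB}(G_\varphi)$ be integral. Take the $k$-coloring of $(H,w)$ given by Lemma 4.2. We are done unless the exceptional case of Lemma 2.2 occurs. In that case there are color classes $S,S',S''$ whose only terminals are $r,p,q$ respectively. Moreover, (2.2)–(2.4) have slack at least 1.

Consider the subgraph of $H$ induced by the symmetric difference $S\triangle S'$. Suppose that $r$ and $p$ lie in different components. Exchange the two colors on the component of $p$. This Kempe change gives a $k$-coloring of $(H,w)$ with $m_{rp}=1$ and $m_{rq}=0$. It still satisfies (2.1)–(2.4), so it extends to the clamp by Lemma 2.2.

We may thus assume that this subgraph contains a path from $r$ to $p$. Its vertices alternate between $S$ and $S'$. Deleting $r$ leaves an $S$-alternating path from a neighbor of $r$ to $p$. This neighbor is on the same side of $H-r$ as $p$, so it is $p_0$.

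Applying the same reasoning to $S$ and $S''$, we may assume that there is also an $S$-alternating path from $q_0$ to $q$. Then Lemmas 5.2 and 5.1 show that $\varphi$ is satisfiable, a contradiction. ∎

THEOREM 5.1. *It is coNP-hard to decide whether a $t$-perfect graph has the integer decomposition property. For clamped graphs the problem is coNP-complete. It remains so for 3-colorable clamped graphs with a single clamp.*

*Proof.* The graph $G_\varphi$ can be built in polynomial time, so hardness follows from Lemmas 5.3 and 5.4.

For membership in coNP, let $G$ be a clamped graph with $n$ vertices, and suppose that some integral $w\in k\cdot\mathrm{STAB}(G)$ has no $k$-coloring. By Carathéodory's theorem, $w$ has a fractional $k$-coloring with at most $n+1$ colors. Removing the integer parts of their masses leaves a counterexample with $1\le k\le n$, which serves as a certificate. Since $G$ is $t$-perfect, we can verify $w\in k\cdot\mathrm{STAB}(G)$ by separating the odd cycle inequalities, which takes polynomial time [11]. We verify that there is no $k$-coloring by Theorem 4.1. ∎

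## Final remarks

The stable set problem itself is easy on clamped graphs. Once we fix whether $r$ belongs to the stable set, the best contribution of a clamp depends only on which of the three possible states the edge $pq$ is in. It is therefore an affine function of $x_p$ and $x_q$, and can be added to the weights of $p$ and $q$. Two bipartite stable set problems remain, and each is a minimum cut computation. So on the same graphs, weighted stable sets and weighted chromatic numbers are tractable by combinatorial means, while the integer decomposition property is coNP-complete.

We have not determined the complexity of 3-coloring general $t$-perfect graphs. By Theorem 4.1, a hardness proof would have to go beyond clamped graphs. Our 4-critical graphs all contain triangles. They therefore leave open whether every $t$-perfect graph is 4-colorable, and also Sebő's conjecture that the triangle-free ones are 3-colorable, see [7].
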